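\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbf E}

\title{Improved Approximation Algorithms and Lower Bounds\\ for Profit-Driven Team Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \textsc{TeamGrouping} problem. There are $m$ individuals and $n$ skills, and the goal is to form disjoint, socially compatible teams that cover tasks of maximum total profit. Given an $\alpha$-approximation oracle for the cheapest single team, Tang, Yuan, Li and Wang obtain the ratio $\alpha\min\{\Delta,2\sqrt m\}$, where $\Delta$ is the size of the largest minimal team. We improve it to $\min\{\Delta,\sqrt{\alpha m}\}$ for every notion of compatibility. For fixed $\epsilon>0$, $2\le\alpha\le m^{1-\epsilon}$ and $\Delta\ge m^\epsilon$, this is optimal up to a constant among deterministic algorithms that learn about compatibility only through polynomially many oracle calls. When there is no compatibility constraint, we give a randomized $O(\sqrt n)$-approximation for arbitrary profits and any number of individuals and tasks. The best earlier ratio we know in terms of $n$ alone is linear. The new ratio matches the integrality gap of our linear program, and its exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
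\end{abstract}

\section{Introduction}

We consider the team grouping problem of \citet{tang}. A platform has $m$ individuals, each holding some of $n$ skills, and a list of tasks. Each task requires certain skills and pays a profit. The platform forms disjoint teams and gives each team a task whose skills it covers. A team may also have to be socially compatible, for instance connected in a social network. The objective is the total profit. The motivating application is an online labor market in which freelancers are hired in groups.

We write approximation ratios as numbers that are at least one. Suppose that the cheapest team for one task can be approximated within a factor $\alpha$, which is $1/\mu$ in the notation of \citet{tang}. Their main theorem gives the ratio $\alpha\min\{\Delta,2\sqrt m\}$, where $\Delta$ is the size of the largest minimal team. Without a compatibility constraint, it yields $O(\min\{n,\sqrt m\}\log n)$.\footnote{Their Corollary 1 displays the logarithm as a gain, because it substitutes $\ln n$ for $\mu$ rather than for $1/\mu$. We compare with what their theorem implies.} They point out that in practice $n$ is much smaller than $m$. We therefore ask how much of the factor $\alpha$ must be paid, and whether $\sqrt m$ can be replaced by $\sqrt n$.

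A small example shows why the second question is not settled by treating skills as resources. Take three individuals $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and one task $\{1,2,3\}$. Every skill has two holders, yet only one team can be formed. Likewise, if one individual holds all $n$ skills and each skill is a task, counting holders overestimates the optimum by a factor of $n$. Teams compete for individuals, and there can be $2^n$ different kinds of individuals.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item For every notion of compatibility, we obtain the deterministic ratio $\min\{\Delta,\sqrt{\alpha m}\}$ (Theorem~\ref{thm:general}). In the original notation, $\max\{\mu/\Delta,\mu/(2\sqrt m)\}$ becomes $\max\{1/\Delta,\sqrt{\mu/m}\}$. The algorithm adapts two classical greedy rules.
\item We prove that this ratio is optimal up to a constant for deterministic algorithms that access compatibility only through polynomially many oracle calls, when $2\le\alpha\le m^{1-\epsilon}$ and $\Delta\ge m^\epsilon$. For randomized algorithms, with the same range of $\alpha$ and no bound on team size, we prove a lower bound of $\Omega(\sqrt{\alpha m/\log m})$ (Theorem~\ref{thm:lower}).
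\item Our main algorithmic result is a randomized $O(\sqrt n)$-approximation when there is no compatibility constraint (Theorem~\ref{thm:main}). The ratio does not depend on $m$ and has no logarithmic factor, although finding even one cheapest team is a set cover problem. The hidden constant is very large, and we make no claim about practical performance.
\item Both algorithms extend to task capacities. The $O(\sqrt n)$ ratio also extends to polynomially bounded load limits if teams may repeat a task, and to a diameter constraint that may be exceeded by a factor $O(\log m)$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:form} defines the problem. Section~\ref{sec:oracle} treats general compatibility. Section~\ref{sec:lp} presents the $O(\sqrt n)$-approximation. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:conc} concludes. Table~\ref{tab} lists the main symbols.

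\begin{table}[ht]\centering
\caption{Symbol table.}\label{tab}
\begin{tabular}{|c|l|}\hline
\textbf{Notation} & \textbf{Meaning}\\\hline
$n$, $m$ & Numbers of skills and of individuals\\
$\Delta$ & Maximum size of a minimal team\\
$\alpha=1/\mu$ & Approximation ratio of the oracle\\
$N(s)$, $N(A)$ & Individuals holding skill $s$, or some skill in $A$\\
$y(B)$ & $\sum_{u\in B}y_u$, for a vector $y$ and a set $B$\\\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

The formation of one team in a social network goes back to \citet{lappas}. \citet{tang} introduced the profit-driven version with many teams. They solve an exponential-size linear program (LP) by approximate separation and then round it, so the two losses multiply. Related coalition formation models were studied by \citet{shehory} and \citet{service}, with guarantees for coalitions of bounded size.

If all teams are listed, the problem is weighted set packing, which has an $O(\sqrt m)$-approximation \citep{hkt,halldorsson,los}. The rule and the charging argument of Lemma~\ref{lem:cand2} are those of \citet{los}. We only observe that the oracle's error enters under the square root. For listed sets of size at most $\Delta$, \citet{hm} and \citet{hu} recently obtained ratios approaching $\Delta/4$, with matching hardness. These beat our term $\Delta$ by a constant factor when the teams can be enumerated, but they remain linear in $n$. Hiding a good solution from an algorithm is a standard route to lower bounds; see \citet{nisan} for set packing and \citet{bz} for linear optimization oracles. Theorem~\ref{thm:lower} adds the dependence on $\alpha$.

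Two special cases of Theorem~\ref{thm:main} were known. If every individual has one skill, the problem is a $0/1$ packing integer program with $n$ constraints, for which $O(\sqrt n)$ is achievable \citep{srinivasan}. If there is one task, it is the disjoint set cover problem, for which random coloring gives $O(\log n)$ \citep{fhks}. We borrow from \citet{fhks} the use of random coloring and the local lemma. We also use the Hall-type argument behind the expansion lemma of kernelization \citep{thomasse}, and the standard device of weight classes separated by gaps, which appears for example in \citet{hm} and \citet{hu}. To our knowledge, the layered rounding of Section~\ref{sec:round} is new.

\section{Problem Formulation}\label{sec:form}

\paragraph{Individuals. Skills. Tasks.} Let $\mathcal S$ be the set of $n$ skills, $\V$ the set of $m$ individuals and $\mathcal T$ the set of tasks. We write $s\in u$ if individual $u$ holds skill $s$, and $s\in t$ if task $t$ requires it. Every task requires at least one skill and has a rational profit $\lambda_t>0$. Until Section~\ref{sec:ext}, a task may be performed any number of times, and an individual joins at most one team.

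\paragraph{Teams.} A \emph{team for $t$} is a socially compatible set $C\subseteq\V$ that meets $N(s)$ for every $s\in t$. Compatibility may be any property of sets of individuals. Let $\mathcal C_t$ be the family of teams for $t$. A team for $t$ is \emph{minimal} if no proper subset of it lies in $\mathcal C_t$. The \textsc{TeamGrouping} problem is
\[
\textbf{P.1:}\qquad \max\sum_{t}\sum_{C\in\mathcal C_t}\lambda_t x_{tC}
\quad\text{subject to}\quad
\sum_t\sum_{C\in\mathcal C_t:\,C\ni u}x_{tC}\le1\ \ (u\in\V),\qquad x_{tC}\in\{0,1\}.
\]
We denote its value by $OPT$. The known hardness of set packing \citep{hkt} carries over as follows.

\begin{theorem}\label{thm:hard}
For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to approximate \textbf{P.1} within $n^{1/2-\epsilon}$, even if $m=n$ and there is no compatibility constraint.
\end{theorem}
\begin{proof}
Take a graph with $v$ vertices, none isolated. For each edge, create a skill and one individual holding only that skill. For each vertex, create a task of profit one that requires the incident edges. The sets of tasks that can be performed together are the independent sets, and $n\le v^2$. Independent set is NP-hard to approximate within $v^{1-2\epsilon}$ \citep{zuckerman}.
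\end{proof}

\section{Oracle-Based Approximation Algorithms}\label{sec:oracle}

This section uses the same subroutine as \citet{tang}.

\begin{definition}[\textsc{MincostTeamSelection} oracle]
An $\alpha$-oracle receives a task $t$ and costs $y\in\mathbb Q_{\ge0}^{\V}$. It returns $C\in\mathcal C_t$ with $y(C)\le\alpha\min_{C'\in\mathcal C_t}y(C')$, or reports that $\mathcal C_t$ is empty.
\end{definition}

\subsection{Algorithm Design and Performance Analysis}

Let $W\subseteq\V$. Give cost $1$ to the members of $W$ and a cost above $\alpha m$ to everyone else. One call then decides whether $W$ contains a team for $t$. If it does, the call returns a team inside $W$ that is at most $\alpha$ times as large as the smallest one there. With at most $m$ further calls we can make a team $C$ minimal: for each member $u$ in turn, replace $C$ by a team inside $C\setminus\{u\}$ if one exists.

Both candidate solutions start with $W=\V$. They repeatedly select a team inside $W$ and delete its members from $W$, until $W$ contains no team for any task. In the analysis, we charge each team of an optimal solution to the first selected team that meets it. Every optimal team is charged. Those charged to $C$ were inside $W$ when $C$ was selected, and there are at most $|C|$ of them.

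\medskip\noindent\textbf{Candidate Solution I:} Select a minimal team for the most profitable task that has a team inside $W$.

\begin{lemma}\label{lem:cand1}
Candidate I has profit at least $OPT/\Delta$.
\end{lemma}
\begin{proof}
Each selected team is charged at most $\Delta$ optimal teams, none of larger profit.
\end{proof}

\noindent\textbf{Candidate Solution II:} For each task $t$ that has a team inside $W$, obtain an $\alpha$-approximately smallest one, $C_t$. Select the team maximizing $\lambda_t/\sqrt{|C_t|}$.

\begin{lemma}\label{lem:cand2}
Candidate II has profit at least $OPT/\sqrt{\alpha m}$.
\end{lemma}
\begin{proof}
Let $C$ be selected with profit $\lambda$. An optimal team $O$ of profit $\lambda_O$ that is charged to $C$ satisfies $\lambda_O/\sqrt{\alpha|O|}\le\lambda/\sqrt{|C|}$. There are at most $|C|$ such teams, and they are disjoint. By the Cauchy--Schwarz inequality,
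\[
\sum_O\lambda_O\le\lambda\sqrt{\alpha/|C|}\sum_O\sqrt{|O|}\le\lambda\sqrt{\alpha/|C|}\sqrt{|C|\,m}=\lambda\sqrt{\alpha m}.\qedhere
\]
\end{proof}

\noindent\textbf{Putting It All Together.} Returning the better candidate proves the following.

\begin{theorem}\label{thm:general}
Given an $\alpha$-oracle, \textbf{P.1} has a deterministic polynomial-time algorithm with approximation ratio $\min\{\Delta,\sqrt{\alpha m}\}$.
\end{theorem}

\subsection{Lower Bounds}

A \emph{black-box algorithm} knows the individuals, skills, tasks and $\alpha$, but learns about compatibility only by calling an $\alpha$-oracle. Its computation is unrestricted, and its output must be feasible for every instance and every valid oracle.

The instances below have one task of profit one and one skill, which everyone holds. The instance \emph{generated} by a family of sets has as its teams all supersets of members of that family. A compatibility test for a set $C$ can therefore be simulated by one call, with cost $0$ on $C$ and $1$ elsewhere.

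We arrange some of the individuals in a grid with $d$ rows and $K$ columns. A \emph{transversal} contains one individual from each row, and $H$ denotes a uniformly random transversal. Permuting the rows' entries independently at random partitions the grid into $K$ transversals, each distributed as $H$.

\begin{lemma}\label{lem:hit}
Let $y\ge0$, $\tau\ge0$ and $\ell>0$ satisfy $\Pr[y(H)\le\tau]\ge e^{-\ell}$. For every integer $1\le c\le d$, there is a set $Z$ with $y(Z)\le4cK\tau/d$ and $\Pr[H\cap Z=\emptyset]\le(4\ell/d)^c$.
\end{lemma}
\begin{proof}
Put $\xi_u=\min\{1,\ell y_u/\tau\}$. If $\tau=0$, let $\xi_u$ instead be the indicator of $y_u>0$. In both cases $y(H)\le\tau$ implies $\xi(H)\le\ell$, and $\xi_u<1$ implies $y_u=\tau\xi_u/\ell$. Let $\beta_r$ be the average of $\xi$ over row $r$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
e^{-2\ell}\le\E e^{-\xi(H)}\le\prod_r(1-\beta_r/2)\le e^{-\sum_r\beta_r/2}.
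\]
So the $c$ smallest values $\beta_r$ sum to at most $4c\ell/d$. Let $Z$ consist of the individuals with $\xi_u<1$ in these $c$ rows. Then $y(Z)\le(\tau/\ell)K\cdot4c\ell/d$. In such a row $r$, the transversal $H$ avoids $Z$ with probability at most $\beta_r$. The product of these $c$ numbers is at most $(4\ell/d)^c$ by the AM--GM inequality.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$ and $p\ge1$. Let $m$ be sufficiently large and $2\le\alpha\le m^{1-\epsilon}$. Consider a black-box algorithm that makes at most $m^p$ calls.
\begin{enumerate}
\item[(a)] If it is deterministic and $\Delta\ge m^\epsilon$, its ratio on instances whose minimal teams have size at most $\Delta$ is $\Omega(\min\{\Delta,\sqrt{\alpha m}\})$.
\item[(b)] If it is randomized, its ratio in expectation, with no bound on team size, is $\Omega(\sqrt{\alpha m/\log m})$.
\end{enumerate}
The constants depend only on $\epsilon$ and $p$.
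\end{theorem}
\begin{proof}
(a) Let $\rho=\min\{\Delta,\sqrt{\alpha m}\}$ and $\sigma=\min\{\Delta,\sqrt{m/\alpha}\}$, so that $m^{\epsilon/2}\le\sigma\le\rho\le\alpha\sigma$. Set
\[
c=\lceil4(p+2)/\epsilon\rceil,\quad d=\lfloor\sigma/2\rfloor,\quad K=\lfloor\rho/(24c)\rfloor,\quad\delta=m^{-p-2},\quad\ell=\ln(1/\delta).
\]
For large $m$ we have $d\ge\max\{c,\sigma/3\}$, and
\[
dK\le m,\quad d+cK\le\Delta,\quad 1+4cK/d\le1+\alpha/2\le\alpha,\quad(4\ell/d)^c\le\delta,\quad\delta K^d\ge1 .
\]

We may assume that the algorithm makes at least one call and never repeats a call. An adversary maintains a set of \emph{live} transversals, initially all $K^d$ of them. It handles the $i$th cost vector $y^i$ as follows.
\begin{enumerate}
\item Kill the $\lceil\delta K^d\rceil$ cheapest live transversals. Let $T_i$ be the most expensive of them, and let $\tau_i=y^i(T_i)$.
\item Take $Z_i$ from Lemma~\ref{lem:hit} for $y^i$ and $\tau_i$. Kill all transversals that avoid $Z_i$.
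\item Put $W_i=T_i\cup Z_i$. Answer with the cheapest of $W_1,\dots,W_i$ under $y^i$.
\end{enumerate}
Each call kills at most a $3\delta$ fraction of the transversals. The total killed fraction is at most $3/m^2<1/K$. Hence the adversary never runs out, and by a union bound the grid has a partition into transversals $H_1,\dots,H_K$ that are live at the end.

Let $I_0$ be generated by the sets $W_i$, and let $I_1$ be generated by these sets together with $H_1,\dots,H_K$. Each $Z_i$ lies in $c$ rows, so all generators have size at most $d+cK\le\Delta$. The answers are valid for both instances. Indeed, the $i$th answer costs no more than any of $W_1,\dots,W_i$, and $y^i(W_i)\le\alpha\tau_i$. Every other generator contains a transversal that was live after call $i$, and so costs at least $\tau_i$.

For $i<i'$, the transversal $T_{i'}$ was live after call $i$, so it meets $Z_i$. Thus any two teams of $I_0$ intersect, and the algorithm outputs at most one team. It behaves identically on $I_1$, where $OPT\ge K=\Omega(\rho)$.

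(b) Set $L=16\lceil(p+2)\ln m\rceil$, $K=\lfloor\sqrt{\alpha m/(11L)}\rfloor$ and $q=\lceil10K/\alpha\rceil$. For large $m$ we have $K\ge\alpha$, so $10\le q\le11K/\alpha$. Use a grid with $qL$ rows and $K$ columns, which has at most $m$ individuals. Group its rows into $q$ \emph{bands} of $M=KL\ge q$ individuals each. Put $r=\lceil M/q\rceil$, so that $r+1\le3M/q\le M/2$. Let $\mathcal W$ consist of the sets that contain more than $r$ members of every band and omit at most $r$ members of some band. Any two such sets intersect.

Fix costs $y$. Let $B$ be the $M/2$ most expensive individuals in the grid, and let $\theta$ be the least cost in $B$. Put $\bar y_u=\min\{y_u,\theta\}$, and let $Y\ge\theta M/2$ be the sum of $\bar y$ over the grid. Fewer than half of the bands contain more than $M/q$ members of $B$, and fewer than half have $\bar y$-cost above $2Y/q$. Take a band with neither property and remove $B$ from it. Then add the $r+1$ cheapest members of every band, which can be chosen outside $B$. The resulting set lies in $\mathcal W$ and costs at most
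\[
2Y/q+(r+1)Y/M\le5Y/q\le\alpha Y/(2K).
\]
On the other hand, $\bar y(H)$ is a sum of independent variables in $[0,\theta]$ with mean $Y/K\ge\theta L/2$. The Chernoff bound gives $\Pr[y(H)<Y/(2K)]\le e^{-L/16}\le m^{-p-2}$. (This is trivial if $\theta=0$.)

Let $I_0$ be generated by $\mathcal W$, with a fixed exact oracle. Let $I_1$ be generated by $\mathcal W$ and a random partition of the grid into $K$ transversals. Its oracle gives the answer of $I_0$ whenever that is valid, and an exact answer otherwise. Fix the algorithm's coins. With probability at least $1-m^pKm^{-p-2}\ge1-1/m$, every answer in its run on $I_0$ is valid for $I_1$, and it then outputs at most one team. Averaging over the coins, some partition gives expected profit at most $1+K/m\le2$, while $OPT\ge K$.
\end{proof}

\section{LP-Based Approximation Algorithm}\label{sec:lp}

The instances of Theorem~\ref{thm:lower} have $n=1$. A ratio depending only on $n$ is therefore impossible for general compatibility in the black-box model. Throughout this section there is no compatibility constraint. We solve a compact LP, round it without regard to profits, and finally bring the profits back.

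\subsection{LP Relaxation}

Let $x_t$ be the number of teams for task $t$, and let $w_{tu}$ be the extent to which $u$ works on $t$:
\[
\textbf{LP:}\qquad\max\sum_t\lambda_tx_t\quad\text{subject to}\quad
\begin{cases}
w_t(N(s))\ge x_t & (t\in\mathcal T,\ s\in t),\\
\sum_t w_{tu}\le1 & (u\in\V),\\
x,w\ge0 .
\end{cases}
\]
This LP has polynomial size, and its value $LP$ is at least $OPT$. Every feasible solution has $\sum_tx_t\le m$.

Its integrality gap is $\Omega(\sqrt n)$, by a standard example. Take a projective plane of order $q$. Its $n=q^2+q+1$ points are the skills, each with its own single holder, and its lines are tasks of profit one. Then $OPT=1$, while $x_t=1/(q+1)$ gives $LP>q$.

\subsection{LP Rounding}\label{sec:round}

Let $j_0$ be a sufficiently large absolute constant. By adding unused skills we may assume $n\ge j_0^4$, which changes $\sqrt n$ by at most a constant factor. Define
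\[
h(j)=\max\{\sqrt n\,j^{3/4},\ n^{7/16}j\}.
\]

\begin{proposition}\label{prop:round}
Let $(x,w)$ be feasible, with $X=\sum_tx_t>0$. In expected polynomial time we can find $J\ge1$ disjoint teams, for tasks with $x_t>0$, such that $X\le j_0\,h(J)$.
\end{proposition}

For equal profits, $X=O(\sqrt n\,J)$ would suffice. The slower growth of $h$ will let us handle arbitrary profits without losing a logarithm.

If $X<h(j_0)\le j_0h(1)$, return one team for any task with $x_t>0$. Such a team exists because each skill of that task has a holder. Otherwise, let $j\ge j_0$ be the largest integer with $h(j)\le X$, and put
\[
\gamma=\min\{j,n^{1/4}\}\ge j_0,\qquad b=\lceil20j/\gamma\rceil\le21j/\gamma .
\]
Since $h(j)=j\sqrt n\,\gamma^{-1/4}$, we have
\begin{equation}\label{eq:X}
nj^2/X^2\le\gamma^{1/2}\qquad\text{and}\qquad j/X\le n^{-7/16}.
\end{equation}
We will find at least $j/2$ teams. For large $j_0$ and all $i\ge1$,
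\begin{equation}\label{eq:large}
2^{i+2}\le\gamma^{i/8}\qquad\text{and}\qquad\exp(-2^{-i-1}\gamma^{i/8})\le\exp(-i\gamma^{1/8}/4)\le\gamma^{-10i}.
\end{equation}

\paragraph{Layers.} We first divide the individuals into layers. In layer $0$, each skill that is present has holders of its own. The other layers are small, and within each of them no individual holds too many rare skills.

\begin{lemma}\label{lem:layers}
In polynomial time we can partition $\V$ into finitely many sets $V_0,V_1,\dots$ such that the following hold, where $N_i(s)=N(s)\cap V_i$.
\begin{enumerate}
\item[(a)] Every skill $s$ with $N_0(s)\ne\emptyset$ has a \emph{private set} of $2b$ members of $N_0(s)$, and the private sets are pairwise disjoint.
\item[(b)] $|V_i|\le42nj/\gamma^i$ for $i\ge1$.
\item[(c)] $\sum_{s\in v}|N_i(s)|^{-2}\le\gamma^i$ for $i\ge1$ and $v\in V_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By a minimum cut computation, find $A\subseteq\mathcal S$ maximizing $2b|A|-|N(A)|$. Put $U_1=N(A)$ and $V_0=\V\setminus U_1$. Comparing $A$ with $\emptyset$ gives $|U_1|\le2bn\le42nj/\gamma$. Comparing $A$ with $A\cup B$ gives $|N(B)\cap V_0|\ge2b|B|$ for every $B\subseteq\mathcal S\setminus A$. Skills in $A$ have no holder in $V_0$, so Hall's theorem gives (a).

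Given $U_i$, start with $W=U_i$ and $U_{i+1}=\emptyset$. While some $v\in W$ has $\sum_{s\in v}|N(s)\cap W|^{-2}>\gamma^i$, move $v$ from $W$ to $U_{i+1}$. Let $V_i$ be the final $W$, which satisfies (c). Add up the sums that triggered the moves. Each skill contributes each term $\ell^{-2}$ at most once, so the total is below $2n$. Hence $|U_{i+1}|\le2n/\gamma^i\le2nj/\gamma^{i+1}$. This proves (b), and shows that $U_i$ is empty after $O(\log n)$ rounds.
\end{proof}

\paragraph{Draws and requests.} Make $j$ independent \emph{draws}. Draw $a$ picks a task $t_a$, which equals $t$ with probability $x_t/X$, and receives the vector $z_a=w_{t_a}/x_{t_a}$. Then $z_a(N(s))\ge1$ for all $s\in t_a$, and $\E z_{au}\le1/X$ for all $u$. By Markov's inequality, for a fixed set $B$ and $\eta>0$,
\begin{equation}\label{eq:markov}
\Pr[z_a(B)\ge\eta]\le\frac{|B|}{\eta X}.
\end{equation}
For $s\in t_a$, let $i\ge0$ be the least index with $z_a(N_i(s))\ge2^{-i-1}$. It exists because these thresholds sum to less than one. We say that $a$ \emph{requests $s$ at level $i$}. The request is \emph{met} if $a$ receives a member of $N_i(s)$. We meet requests in three steps.

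\medskip\noindent\emph{Step 1 (level $0$).} Split every private set into $b$ pairs. From each pair, independently, reserve a uniformly random member for the skill that owns the set. Every unreserved member of $V_0$ independently joins a uniformly random draw. Call $s$ \emph{scarce} if $|N_0(s)|<8j\ln n$. Each level-$0$ request for a scarce skill receives one of the $b$ individuals reserved for that skill, while they last.

\begin{lemma}\label{lem:step1}
A given draw has an unmet level-$0$ request with probability at most $2/n$.
\end{lemma}
\begin{proof}
Suppose $s$ is not scarce. Then $N_0(s)$ meets at least $4j\ln n$ units, where a unit is a pair or an unpaired individual. Each of these units independently sends a holder of $s$ to the given draw with probability at least $1/(2j)$. All of them fail with probability at most $n^{-2}$.

Suppose $s$ is scarce. By \eqref{eq:markov} and \eqref{eq:X}, each draw independently requests $s$ at level $0$ with probability $p\le16n^{-7/16}\ln n$. Since $j/b\le n^{1/4}/20$ and $b\ge20$, the probability of $b$ or more such requests is at most
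\[
(ejp/b)^b\le(3n^{-3/16}\ln n)^{20}\le n^{-2}.
\]
A union bound over the skills finishes the proof.
\end{proof}

\noindent\emph{Step 2 (claims).} Each draw $a$, independently of the others, claims a set $S_a$:
\begin{enumerate}
\item[(i)] For $i\ge1$, it claims each $u\in V_i$ independently with probability $\min\{1,\gamma^{i/8}z_{au}\}$.\footnote{These probabilities may be rounded up to powers of $1/2$. This affects only the constants.}
\item[(ii)] Suppose it requests $s$ at level $i\ge1$, that $|N_i(s)|\le\gamma^{2i}$, and that (i) claimed no member of $N_i(s)$. Then it also claims a member $u\in N_i(s)$ with largest $z_{au}$.
\end{enumerate}
Given $t_a$, every request for a skill $s$ at a level $i\ge1$ satisfies, by \eqref{eq:large},
\begin{equation}\label{eq:miss}
\Pr[\text{(i) claims no member of }N_i(s)\mid t_a]\le\gamma^{-10i}.
\end{equation}
Let $S_{-a}=\bigcup_{a'\ne a}S_{a'}$. Call draw $a$ \emph{good} if
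\[
S_a\cap S_{-a}=\emptyset\qquad\text{and}\qquad z_a(S_{-a}\cap V_i)\le2^{-i-2}\ \text{ for all }i\ge1 .
\]
Each good draw receives its set $S_a$.

\begin{lemma}\label{lem:step2}
For $i\ge1$ and $u\in V_i$, we have $\pi_u:=\Pr[u\in S_a]\le\gamma^{3i}/X$. A given draw is good with probability $1-O(\gamma^{-1/4})$.
\end{lemma}
\begin{proof}
Let $\pi'_u$ be the probability that $a$ claims $u\in V_i$ in (ii), so that $\pi_u\le\gamma^{i/8}/X+\pi'_u$. Such a claim requires $z_{au}\ge2^{-i-1}\gamma^{-2i}$. So \eqref{eq:markov} gives $\pi'_u\le2^{i+1}\gamma^{2i}/X$, and the first assertion follows from \eqref{eq:large}.

A skill with $|N_i(s)|\le\gamma^{2i}$ is requested at level $i$ with probability at most $2^{i+1}\gamma^{2i}/X\le\gamma^{3i}/X$. Together with \eqref{eq:miss}, this gives
\[
\sum_{u\in V_i}\pi'_u\le n\gamma^{-7i}/X,\qquad\text{and hence}\qquad\sum_{u\in V_i}(\pi'_u)^2\le n\gamma^{-4i}/X^2 .
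\]
Put $\Phi=(j/X^2)\sum_{i\ge1}\big(|V_i|\gamma^{i/4}+n\gamma^{-4i}\big)$. The draws are independent, so
\[
\Pr[S_a\cap S_{-a}\ne\emptyset]\le j\sum_u\pi_u^2\le2\Phi .
\]
Also $\E z_a(S_{-a}\cap V_i)\le(j/X)\sum_{u\in V_i}\pi_u$. By Markov's inequality and \eqref{eq:large}, the second condition for being good fails with probability at most
\[
\sum_{i\ge1}\gamma^{i/8}\,\frac jX\sum_{u\in V_i}\pi_u\le\Phi .
\]
Finally, Lemma~\ref{lem:layers}(b) and \eqref{eq:X} give $\Phi=O(nj^2\gamma^{-3/4}/X^2)=O(\gamma^{-1/4})$.
\end{proof}

\noindent\emph{Step 3 (remaining requests).} A request of a good draw $a$ for $s$ at a level $i\ge1$ is \emph{open} if $S_a\cap N_i(s)=\emptyset$. Its \emph{free set} is $F=N_i(s)\setminus S_{-a}$. Nobody has claimed any member of $F$. By (ii) and the definition of a good draw, every open request satisfies
\begin{equation}\label{eq:open}
|N_i(s)|>\gamma^{2i}\qquad\text{and}\qquad z_a(F)\ge2^{-i-2}.
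\end{equation}
In particular, $F\ne\emptyset$. Give the request the \emph{weight} $\omega=e^{-|F|/(2j)}$. The \emph{load} of an individual is the total weight of the open requests whose free sets contain it. If all loads are at most $1/(4j)$, we distribute the unclaimed individuals outside $V_0$ using the next lemma. Otherwise Step 3 does nothing.

\begin{lemma}\label{lem:lll}
If all loads are at most $1/(4j)$, then in expected polynomial time we can assign the unclaimed individuals outside $V_0$ to draws so that every open request is met.
\end{lemma}
\begin{proof}
We use the following theorem of \citet{mt}. Let finitely many events $E_r$ be determined by independent random variables, and write $r'\sim r$ if $r'\ne r$ and the two events share a variable. Suppose that numbers $\omega_r\in(0,1)$ satisfy $\Pr[E_r]\le\omega_r\prod_{r'\sim r}(1-\omega_{r'})$. Then repeatedly resampling an event that occurs finds an outcome avoiding all events, after at most $\sum_r\omega_r/(1-\omega_r)$ resamplings in expectation.

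Let each unclaimed individual outside $V_0$ join a uniformly random draw. For an open request $r$ with free set $F_r$ and weight $\omega_r$, let $E_r$ be the event that no member of $F_r$ joins its draw. Then $\Pr[E_r]\le e^{-|F_r|/j}=\omega_r^2$. Free sets are nonempty, so all weights are at most $1/(4j)\le1/2$. Therefore
\[
\prod_{r'\sim r}(1-\omega_{r'})\ge\exp\Big(-2\sum_{r'\sim r}\omega_{r'}\Big)\ge\exp\Big(-\frac{2|F_r|}{4j}\Big)=\omega_r .
\]
The theorem applies, and the expected number of resamplings is at most $jn$.
\end{proof}

It remains to control the loads. The danger is that other draws claim most holders of a common skill. However, by \eqref{eq:markov}, a draw is unlikely to have much of its fractional cover on the few holders that remain.

\begin{lemma}\label{lem:step3}
A given draw has an open request that Step 3 leaves unmet with probability at most $1/\gamma$.
\end{lemma}
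\begin{proof}
If $\gamma=n^{1/4}$, then by \eqref{eq:miss} the draw has any open request at all with probability at most $n\gamma^{-10}=\gamma^{-6}$. So assume $\gamma=j$. We show that all loads are at most $1/(4j)$ with probability at least $1-1/j$. Call an open request \emph{depleted} if $|F|<|N_i(s)|/2$.

First consider an open request that is not depleted, and write $\ell=|N_i(s)|>j^{2i}$. For large $j_0$, its weight satisfies
\[
\omega\le e^{-\ell/(4j)}\le e^{-\sqrt\ell/4}\le\ell^{-4}\le j^{-4i}\ell^{-2}.
\]
Each skill is requested at most $j$ times. By Lemma~\ref{lem:layers}(c), these requests contribute at most $j\cdot j^{-4i}\cdot j^i\le1/(8j)$ to the load of any $v\in V_i$.

Next we bound the total weight of all depleted requests. Fix $a$, $s$ and $i\ge1$. The set $F=N_i(s)\setminus S_{-a}$ depends only on the other draws. By Lemma~\ref{lem:step2} and Markov's inequality,
\[
\Pr\big[|F|<|N_i(s)|/2\big]\le2j^{3i+1}/X .
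\]
Condition on the other draws. For $a$ to have an open request for $s$ at level $i$, it needs $z_a(F)\ge2^{-i-2}$, by \eqref{eq:open}. By \eqref{eq:markov} and \eqref{eq:large}, this has probability at most $j^i|F|/X$. Given also a task $t_a$ that makes this request, part (i) must claim no member of $N_i(s)$, which has probability at most $j^{-10i}$. Since $|F|e^{-|F|/(2j)}\le j$, the triple $(a,s,i)$ contributes expected depleted weight at most
\[
\frac{2j^{3i+1}}X\cdot\frac{j^{i+1}}X\cdot j^{-10i}=\frac{2j^{2-6i}}{X^2}.
\]
Summing over $a$, $s$ and $i$ gives at most $4nj^{-3}/X^2$, which is at most $4j^{-9/2}$ by \eqref{eq:X}. So the total depleted weight exceeds $1/(8j)$ with probability at most $32j^{-7/2}\le1/j$. When it does not, every load is at most $1/(4j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Keep the good draws all of whose requests are met. No individual is given to two draws, so the kept draws yield disjoint teams for their tasks. By Lemmas~\ref{lem:step1}, \ref{lem:step2} and \ref{lem:step3}, a draw is discarded with probability at most $2/n+O(\gamma^{-1/4})+1/\gamma\le1/4$. With probability at least $1/2$ we therefore keep $J\ge j/2$ teams. Repeat the whole experiment until this happens. By the choice of $j$, we then have $X<h(j+1)\le h(4J)\le4h(J)$.
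\end{proof}

\subsection{Algorithm Design and Performance Analysis}

We first treat profits that are close to one another.

\begin{lemma}\label{lem:window}
Let $(x,w)$ be feasible, and suppose that the profits of the tasks with $x_t>0$ differ by at most a factor of $n$. In expected polynomial time we can find disjoint teams for these tasks whose total profit $P$ satisfies $\sum_t\lambda_tx_t\le\kappa\sqrt n\,P$, where $\kappa$ is an absolute constant.
\end{lemma}
\begin{proof}
Assume $x\ne0$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme profits in its support. For each profit value in the support, apply Proposition~\ref{prop:round} to the restriction of $(x,w)$ to the tasks with at least that profit. Return the best outcome. Each run gives at least one team, so $P\ge\lambda_{\max}$.

For $0<\lambda\le\lambda_{\max}$, let $X(\lambda)=\sum_{t:\lambda_t\ge\lambda}x_t$. One of the runs was made on exactly these tasks, and it returned at most $P/\max\{\lambda,\lambda_{\min}\}$ teams. Hence
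\begin{align*}
\sum_t\lambda_tx_t=\int_0^{\lambda_{\max}}X(\lambda)\,d\lambda
&\le j_0\sqrt n\int_0^P\Big(\frac P\lambda\Big)^{3/4}d\lambda+j_0n^{7/16}\int_0^{\lambda_{\max}}\frac{P\,d\lambda}{\max\{\lambda,\lambda_{\min}\}}\\
&\le j_0\big(4\sqrt n+n^{7/16}(1+\ln n)\big)P=O(\sqrt n)\,P.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{Putting It All Together.} The final algorithm is as follows.
\begin{enumerate}
\item Compute an optimal solution $(x,w)$ of the LP. Put task $t$ in class $\lfloor\log_n\lambda_t\rfloor$. Keep the even classes or the odd classes, whichever carry at least half of the LP value.
\item Process the kept classes in decreasing order. Let $D$ be the set of individuals hired for earlier classes. For the tasks $t$ of the current class, restrict $w_t$ to $\V\setminus D$ and put $x'_t=\max\{0,x_t-w_t(D)\}$.
\item Apply Lemma~\ref{lem:window} to this solution on $\V\setminus D$. Trim each team to at most $n$ members by keeping one holder per required skill. Hire these teams and go on to the next class.
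\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose there is no compatibility constraint. The algorithm above runs in expected polynomial time and always returns a feasible grouping of profit $\Omega(LP/\sqrt n)$. It is therefore an $O(\sqrt n)$-approximation for \textbf{P.1}, and the worst-case integrality gap of the LP is $\Theta(\sqrt n)$.
\end{theorem}
\begin{proof}
The solution in step 2 is feasible, because $w_t(N(s)\setminus D)\ge x_t-w_t(D)$ for $s\in t$. Let $P$ be the total profit, and let $D_t$ be the set $D$ when the class of $t$ is processed. Summing over the kept tasks, Lemma~\ref{lem:window} gives
\[
LP/2\le\sum_t\lambda_tx'_t+\sum_t\lambda_tw_t(D_t)\le\kappa\sqrt n\,P+\sum_t\lambda_tw_t(D_t).
\]
Suppose $u$ is hired for a task of profit $\lambda$. Then $u\in D_t$ only for tasks $t$ at least two classes lower, and these have $\lambda_t<\lambda/n$. Since $\sum_tw_{tu}\le1$, individual $u$ contributes at most $\lambda/n$ to the last sum. Teams have at most $n$ members, so that sum is at most $P$. Thus $LP\le2(\kappa\sqrt n+1)P$.
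\end{proof}

Without a compatibility constraint, the greedy set cover algorithm is a $(1+\ln n)$-oracle \citep{chvatal}. Theorems~\ref{thm:general} and \ref{thm:main} then combine as follows.

\begin{corollary}
Without a compatibility constraint, \textbf{P.1} can be approximated in expected polynomial time within $\min\{\Delta,\ \sqrt{m(1+\ln n)},\ O(\sqrt n)\}$.
\end{corollary}

\section{Extensions}\label{sec:ext}

\subsection{Incorporation of Task Capacities}

Suppose task $t$ may be performed at most $g_t$ times, where $g_t$ is a positive integer. \citet{tang} obtain the ratio $\alpha\min\{\Delta+1,2(\sqrt m+1)\}$.

\begin{theorem}
With task capacities, an $\alpha$-oracle gives the deterministic ratio $1+\min\{\Delta,\sqrt{\alpha m}\}$. Without a compatibility constraint, the ratio $O(\sqrt n)$ is achievable in expected polynomial time.
\end{theorem}
\begin{proof}
Let both greedy rules skip tasks whose capacity is used up. On the tasks that are used up at the end, the optimum earns no more than the algorithm. All other optimal teams are charged as before.

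For the second claim, add $x_t\le g_t$ to the LP. In the rounding, also discard draw $a$ if at least $g_{t_a}$ other draws picked the same task. Given $t_a=t$, Markov's inequality bounds the probability of this by $jx_t/(Xg_t)\le n^{-7/16}$. So Proposition~\ref{prop:round} still holds, and its output respects the capacities. Each task belongs to one class, and one run is kept per class, so the final output respects them too.
\end{proof}

\subsection{Incorporation of Load Limits}

Suppose individual $u$ may join up to $f_u$ teams. We allow the same team to perform a task repeatedly. The LP relaxation of \citet{tang} allows this, although their integer program does not. Their bound in terms of $m$ is $8\alpha\sqrt{m\max_uf_u}$.

\begin{corollary}
If there is no compatibility constraint, teams may repeat a task, and the limits $f_u$ are polynomially bounded, then the ratio $O(\sqrt n)$ is achievable in expected polynomial time.
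\end{corollary}
\begin{proof}
As suggested by \citet{tang}, replace $u$ by $f_u$ copies. This changes neither $n$ nor the optimum, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Incorporation of a Relaxed Diameter Constraint}

Measure the diameter of a team by distances in the whole social network. Let $OPT_R$ be the optimum when every team must have diameter at most $R\ge1$.

\begin{corollary}
In expected polynomial time we can find disjoint teams of diameter $O(R\log m)$ whose expected profit is $\Omega(OPT_R/\sqrt n)$.
\end{corollary}
\begin{proof}
One can sample in polynomial time a partition of the network into parts of diameter $O(R\log m)$, such that each ball of radius $R$ lies inside one part with probability at least $1/2$ \citep{bartal}. The optimal teams that lie inside single parts have expected profit at least $OPT_R/2$. Apply Theorem~\ref{thm:main} to each part separately.
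\end{proof}

\section{Conclusion}\label{sec:conc}

We improved the guarantee for profit-driven team grouping from $\alpha\min\{\Delta,2\sqrt m\}$ to $\min\{\Delta,\sqrt{\alpha m}\}$. In the parameter range of Theorem~\ref{thm:lower}, this is optimal up to a constant for deterministic black-box algorithms with polynomially many calls. Without a compatibility constraint, we obtained a randomized $O(\sqrt n)$-approximation, whose exponent cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open whether randomized black-box algorithms can gain the factor $\sqrt{\log m}$ left by Theorem~\ref{thm:lower}(b), and whether the $O(\sqrt n)$ ratio can be reached deterministically with a small constant.

\begin{thebibliography}{99}\small
\bibitem[Bartal(1996)]{bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem[Bruggmann and Zenklusen(2017)]{bz} S. Bruggmann and R. Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316, 2017.
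\bibitem[Chv\'atal(1979)]{chvatal} V. Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research} 4(3), 1979.
\bibitem[Feige et~al.(2002)]{fhks} U. Feige, M. M. Halld\'orsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. \emph{SIAM Journal on Computing} 32(1), 2002.
\bibitem[Hajiaghayi and Mittal(2026)]{hm} M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
\bibitem[Halld\'orsson(2000)]{halldorsson} M. M. Halld\'orsson. Approximations of weighted independent set and hereditary subset problems. \emph{Journal of Graph Algorithms and Applications} 4(1), 2000.
\bibitem[Halld\'orsson et~al.(2000)]{hkt} M. M. Halld\'orsson, J. Kratochv\'il and J. A. Telle. Independent sets with domination constraints. \emph{Discrete Applied Mathematics} 99, 2000.
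\bibitem[Hu et~al.(2026)]{hu} M. Hu, J. Ma, J. Wu, A. Zhang and Y. Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.
\bibitem[Lappas et~al.(2009)]{lappas} T. Lappas, K. Liu and E. Terzi. Finding a team of experts in social networks. \emph{KDD}, 2009.
\bibitem[Lehmann et~al.(2002)]{los} D. Lehmann, L. I. O'Callaghan and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. \emph{Journal of the ACM} 49(5), 2002.
\bibitem[Moser and Tardos(2010)]{mt} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM} 57(2), 2010.
\bibitem[Nisan(2002)]{nisan} N. Nisan. The communication complexity of approximate set packing and covering. \emph{ICALP}, 2002.
\bibitem[Service and Adams(2011)]{service} T. C. Service and J. A. Adams. Coalition formation for task allocation: theory and algorithms. \emph{Autonomous Agents and Multi-Agent Systems} 22, 2011.
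\bibitem[Shehory and Kraus(1998)]{shehory} O. Shehory and S. Kraus. Methods for task allocation via agent coalition formation. \emph{Artificial Intelligence} 101, 1998.
\bibitem[Srinivasan(1999)]{srinivasan} A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. \emph{SIAM Journal on Computing} 29(2), 1999.
\bibitem[Tang et~al.(2016)]{tang} S. Tang, J. Yuan, T. Li and Y. Wang. Profit-driven team grouping in social networks. arXiv:1605.03205, first posted 2016. A conference version by S. Tang appeared in \emph{AAAI}, 2017.
\bibitem[Thomass\'e(2010)]{thomasse} S. Thomass\'e. A $4k^2$ kernel for feedback vertex set. \emph{ACM Transactions on Algorithms} 6(2), 2010.
\bibitem[Zuckerman(2007)]{zuckerman} D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing} 3, 2007.
\end{thebibliography}

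\end{document}
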